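# How Many Stages Does Polynomial-Time Training of a Cascade Classifier Need Under Label Noise?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that a cascade of $k$ linear classifiers fits a data set with a fixed number $d$ of features. If it misses no positive example, greedy training nearly matches it with $O(k)$ stages. This paper shows that any constant rate of worst-case label noise changes the answer. Unless P = NP, polynomial-time training then needs polynomially more stages, and polynomially more suffice. With four features and error rates at most $\varepsilon$, it is NP-hard to find a cascade of $k^{1+\eta}$ stages that beats random guessing by any fixed amount, where $\eta=\Omega(\varepsilon/\log(1/\varepsilon))$. For every constant $C$, with $O_C(\log(1/\varepsilon))$ features, it is NP-hard to reach error rates well below $\sqrt\varepsilon$ with $k^C$ stages. Conversely, for fixed $d$ and $n$ examples, a polynomial-time algorithm matches both error rates within a factor $O(d)$ using $O(k^d\log^{d+1}n)$ stages. Unless P = NP, the order of this factor is optimal. The lower bounds concern algorithms that output cascades, and they make no margin assumption.**

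***Index Terms*—Agnostic learning, cascade classifier, hardness of approximation, intersection of halfspaces, number of stages.**

## I. Introduction

A CASCADE of linear classifiers accepts a pattern when none of its stages rejects it. The number of stages governs both its worst-case evaluation time and its capacity. Ludwig, Nunes, Ribeiro, and Premebida [1] bound the false positive rate (FP) and the true positive rate (TP) in terms of this number, and use the bounds to select it. They also replace stage-by-stage training [2] with a joint optimization that may give up some positive examples, which they solve heuristically.

That program presupposes that a short, accurate cascade can be found when one exists. In fixed dimension, greedy training does this as long as no positive example must be given up. This paper treats the remaining case, the one that joint training is meant for. Write $\mathrm{FN}=1-\mathrm{TP}$. The contributions are:

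1) a polynomial-time algorithm, for fixed $d$, that competes with any $k$-stage cascade. It loses a factor $3(d+1)$ in FN and a factor 2 in FP, and uses $O(k^d\log^{d+1}n)$ stages (Theorem 1);
2) a proof that a factor $\Omega(d)$ in FN is unavoidable with any number of stages, unless P = NP (Theorem 2);
3) NP-hardness, with four features, of distinguishing data on which $k$ stages attain $\mathrm{FP},\mathrm{FN}\le\varepsilon$ from data on which every cascade of $k^{1+\eta(\varepsilon)}$ stages lies next to the diagonal $\mathrm{TP}=\mathrm{FP}$ (Theorem 3);
4) a proof that, unless P = NP, the exponent of $k$ cannot be bounded independently of $d$, even if the errors may grow by a factor $2^{o(d)}$ (Theorem 4).

Section II reviews earlier work, and Section III gives the algorithm. Section IV builds the hard distributions, which Section V turns into data sets. Section VI concludes. Three known tools are collected in the Appendix.

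## II. State of the Art

For noiseless data in fixed dimension, minimizing the number of stages is a set cover problem of polynomial size. It therefore has a logarithmic approximation [3], [4]. Geometric covering is APX-hard for simple ranges [5], and so is maximum coverage by halfspaces in $\mathbb R^4$ [6]. Recent work gives algorithms for geometric coverage [7] and hardness for hitting halfspaces in $\mathbb R^6$ [8]. No lower bound for a problem of this covering type can exceed a logarithmic factor.

With noise, optimal convex polygons can be found efficiently in the plane [9]. Maximizing the signed weight of a convex polytope is hard to approximate in $\mathbb R^4$ [10]. That problem has no facet budget and no promise of small error. When the dimension is part of the input, strong hardness is known for intersections of halfspaces [11], [12] and for noisy conjunctions [13], [14]. We know of no earlier polynomial lower bound on the number of stages in fixed dimension at arbitrarily small noise.

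Several ideas below are borrowed. Distributions that share their low-order moments but are told apart by a disjunction appear in [13]–[15]. Our analysis of them is an invariance argument in the style of [16], and starts from the 2-to-1 games theorem [17], [18]. Lemma 6 is a form of the dense model theorem, with the proof of [19], [20]. The planar boxes in Theorem 3, and the exponential rescaling that turns boxes into halfspaces, follow Pach and Tardos [21]. The main new steps are the recursion of Lemma 2, the control of *all* halfspaces in Lemma 3, and the use of dense models to place many variables in four features.

## III. Joint Training With Polynomially Many Stages

### A. The Model

A *stage* is an affine function $g$ on $\mathbb R^d$, and it rejects the set $\{g\le0\}$. A *data set* consists of two distributions, $\mu_+$ on positive examples and $\mu_-$ on negative examples. Their supports contain $n$ examples in total, with rational coordinates and weights. A point may carry both labels. For a cascade,

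$$\mathrm{FN}=\mu_+(\text{rejected}),\qquad \mathrm{FP}=\mu_-(\text{accepted}).$$

The dimension is fixed, and running time is measured in the bit length of the input. Weights can be replaced by repeated examples while changing all rates by an arbitrarily small constant.

Suppose that $k$ stages attain $\mathrm{FN}=0$ and $\mathrm{FP}\le\beta$. Repeatedly append the stage that rejects the most remaining negative weight and no positive example. Each step multiplies the excess of FP over $\beta$ by at most $1-1/k$. Thus $\lceil k\ln(1/\delta)\rceil$ stages attain $\mathrm{FN}=0$ and $\mathrm{FP}\le\beta+\delta$.

### B. Training by Linear Programming

When $\mathrm{FN}>0$, different stages must agree on which positives to give up. Let $\mathcal H$ contain one rejection region for each subset of the data that a stage can reject. This list is computable in polynomial time from the dual hyperplane arrangement. With $p$ ranging over positives, $q$ over negatives, and $H$ over $\mathcal H$, consider the constraints

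$$
\begin{gathered}
\sum_H x_H=k,\qquad 0\le z_{qH}\le x_H,\qquad z_{qH}=0\ \text{ if } q\notin H,\\
c_q:=\sum_H z_{qH}\le1,\qquad y_p\ge\sum_{H\ni p}z_{qH}\quad\text{for all }p,q,\\
\sum_p\mu_+(p)y_p\le\alpha,\qquad \sum_q\mu_-(q)(1-c_q)\le\beta .
\end{gathered}\tag{1}
$$

**Algorithm 1** Joint training

**Input:** data set, $k$, target rates $\alpha,\beta$.
**Output:** a cascade.

1. Find a solution of (1).
2. Set $P=\{p:y_p\le 1/(3(d+1))\}$ and $Q=\{q:c_q\ge1/2\}$.
3. Cover $Q$ greedily by members of $\mathcal H$ disjoint from $P$, and output them.

*Theorem 1:* Fix $d$. If some $k$-stage cascade has $\mathrm{FN}\le\alpha$ and $\mathrm{FP}\le\beta$, then Algorithm 1 returns, in polynomial time, a cascade with $O(k^d\log^{d+1}n)$ stages and

$$\mathrm{FN}\le3(d+1)\alpha,\qquad \mathrm{FP}\le2\beta .$$

*Proof:* The given cascade yields a solution of (1). Let $x$ count its stages, assign each rejected negative to one stage that rejects it, and let $y$ indicate the rejected positives. By Markov's inequality, any cascade that accepts $P$ and rejects $Q$ has the stated rates. Greedy covering loses a factor at most $1+\ln n$. It therefore suffices to cover $Q$ by $O((k\log n)^d)$ regions that avoid $P$. We may assume $P\ne\emptyset$.

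Draw $N=\lceil A(d+1)k\ln n\rceil$ independent pairs $(H,U)$, where $A$ is a large constant, $H$ has probability $x_H/k$, and $U$ is uniform in $(0,1]$. Let $\tau_q$ be the multiset of drawn regions with $U\le z_{qH}/x_H$. All of them contain $q$.

For $q\in Q$, the size of $\tau_q$ is binomial with mean at least $N/(2k)$. For $p\in P$, the number of members of $\tau_q$ containing $p$ is binomial with mean at most $N/(3k(d+1))$. By the Chernoff and union bounds, some outcome makes every such size larger than $0.4N/k$ and every such number smaller than $0.4N/(k(d+1))$. Fix this outcome.

The closed convex set $K_q=\bigcap_{H\in\tau_q}H$ is disjoint from $\operatorname{conv}P$. Otherwise, by Carathéodory's theorem, it contains a convex combination of $d+1$ points of $P$. Each $H\in\tau_q$ then contains one of these points, so one point lies in at least $|\tau_q|/(d+1)$ regions. This contradicts the choice of the outcome.

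Hence a single stage rejects $K_q$ and accepts $P$. It rejects every negative that lies in the same drawn regions as $q$. Since $N$ halfspaces determine $O(N^d)$ membership patterns, that many stages suffice. ■

### C. The Error Factor

*Theorem 2:* Let $d\ge6$. Unless P = NP, no polynomial-time algorithm achieves the error guarantee of Theorem 1 with $3(d+1)$ replaced by a constant smaller than $\lfloor d/2\rfloor-1$. This holds for $\beta=0$ and with no limit on the number of stages returned.

*Proof:* Put $t=\lfloor d/2\rfloor$. Vertex cover in $t$-uniform hypergraphs is NP-hard to approximate within any constant below $t-1$ [22]. Represent vertex $i$ by the positive example $(i,i^2,\dots,i^{2t})$. Represent each edge by a negative example at the centroid of its vertices. Use uniform weights in each class.

If $\mathrm{FP}=0$, the rejected vertices form a cover. Conversely, take an edge $e$ and a vertex $i\in e$. Let $g$ be the polynomial of degree less than $t$ that equals $t$ at $i$ and $-1$ on the rest of $e$. For small $\kappa>0$, the polynomial $\prod_{j\in e}(x-j)^2-\kappa g(x)$ defines a stage that rejects the centroid of $e$ and no vertex except $i$.

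Thus, with $k$ equal to the number of edges, the least FN at $\mathrm{FP}=0$ is the relative size of a minimum cover. Running the algorithm for each possible value of $\alpha$ would approximate that size. ■

## IV. Hiding the Label From Narrow Tests

The lower bounds use a label that can be read by checking coordinates one at a time if a given formula is satisfiable. If it is not, even checks on $w$ coordinates at a time reveal almost nothing.

### A. Tests and Schemes

*Definition 1:* A *test of width $w$* on $X^t$ is a product $T(x)=\prod_{|I|\le w}g_I(x_I)$ over subsets $I\subseteq[t]$, where each $g_I$ takes values in $[0,1]$.

Products of tests of width $w$ again have width $w$.

*Definition 2:* A *$(t,w,\alpha)$-scheme* provides, for every $\delta>0$, a polynomial-time map from 3-CNF formulas to a finite set $X$ and explicit rational distributions $\nu_0,\nu_1$ on $X^t$, with the following properties.

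- If the formula is satisfiable, there are sets $S_1,\dots,S_t\subseteq X$ for which the event "$x_i\in S_i$ for some $i$" has probability at most $\alpha$ under $\nu_0$ and at least $1-\alpha$ under $\nu_1$. When this event occurs, we say that $x$ *fires*.
- If the formula is unsatisfiable, then $|\mathbb E_{\nu_0}T-\mathbb E_{\nu_1}T|\le\delta$ for every test $T$ of width $w$.

The number $t$ does not depend on $\delta$. Taking $\nu_y$ to be the point mass at $y\in\{0,1\}$ gives a $(1,0,0)$-scheme.

### B. One Level

Fix a rational $\alpha\in(0,1/2)$, and put

$$s=\alpha/10,\qquad D=D(\alpha)=\lceil s^{-1}\ln(1/\alpha)\rceil .$$

Define $p_1$ by $p_1=(1-p_1)s(1-2s)$, and let $p_0=2p_1+2(1-p_1)s\le4s$. Let the random variable $\Theta_0$ equal $1/2$ with probability $p_0$, and 0 otherwise. Let $\Theta_1$ equal 1 with probability $p_1$, and $s$ otherwise. Both have mean $p_0/2$ and second moment $p_0/4$.

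Take a 2-to-1 game with projections $\pi_e:[2R]\to[R]$, as defined in the Appendix. Lift each $\pi_e$ to a bijection $\hat\pi_e:[2R]\to[R]\times\{0,1\}$ whose first component is $\pi_e$. Given $y\in\{0,1\}$, perform the following experiment.

1. Draw a right vertex $v$ from its marginal distribution. Given $v$, draw independent edges $e_j=(u_j,v)$ for $j\in[D]$.
2. Draw independent copies $\theta_c$ of $\Theta_y$ for $c\in[R]\times\{0,1\}$.
3. Draw tables $Z_1,\dots,Z_D\in\{0,1\}^{2R}$ with conditionally independent entries, where $Z_j(a)$ has mean $\theta_{\hat\pi_{e_j}(a)}$.

*Lemma 1:* For every $\delta>0$ there is $\gamma>0$, independent of the game, with the following properties.

(a) If a labeling $A$ has value at least $1-\gamma$, then $\bigvee_jZ_j(A(u_j))=y$ with probability at least $1-\alpha$, for each $y$.

(b) If the game has value at most $\gamma$, then all functions $F_{j,u}:\{0,1\}^{2R}\to[0,1]$ satisfy

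$$
\mathbb E_{e_1,\dots,e_D}\left|\mathbb E_{y=0}\prod_jF_{j,u_j}(Z_j)-\mathbb E_{y=1}\prod_jF_{j,u_j}(Z_j)\right|\le\delta,\tag{2}
$$

where the inner expectations are conditional on the edges.

*Proof:* (a) For $y=1$, every $\theta_c$ is at least $s$, so the error is at most $(1-s)^D\le\alpha$. For $y=0$, all $D$ edges are satisfied except with probability $D\gamma$. The relevant entries then have means $\theta_{(A(v),0)}$ or $\theta_{(A(v),1)}$. Both vanish except with probability $8s$. It suffices to take $\gamma\le\alpha/(5D)$.

(b) Let $\bar\theta$ and $\sigma^2$ be the common mean and variance of $\Theta_0,\Theta_1$. Put $\rho=\sigma/\sqrt{\bar\theta(1-\bar\theta)}$, which lies in $(0,1)$. Expand $F:\{0,1\}^{2R}\to[0,1]$ in the $\bar\theta$-biased Fourier basis. Then $\sum_S\hat F(S)^2\le1$, and the multilinear extension of $F$ is

$$f(\theta)=\sum_S\hat F(S)\rho^{|S|}\prod_{a\in S}\frac{\theta_a-\bar\theta}{\sigma}.$$

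Put $J_a(F)=\sum_{S\ni a}\rho^{|S|}\hat F(S)^2\le1$. We have $\sum_aJ_a(F)\le C_1:=\max_{m\ge1}m\rho^m$.

Suppose that the $\theta_a$ are independent and each is distributed as either $\Theta_0$ or $\Theta_1$. Apply Lemma 5 to $\partial_af$ with noise parameter $\sqrt\rho$, and use $|\partial_af|\le1$. This gives constants $C_2,\kappa>0$, depending only on $\alpha$, such that

$$\mathbb E|\partial_af|^3\le\mathbb E|\partial_af|^{2+2\kappa}\le C_2J_a(F)^{1+\kappa}.\tag{3}$$

For $\tau>0$, the list $\Lambda_{j,u}=\{a:J_a(F_{j,u})\ge\tau\}$ has at most $C_1/\tau$ members. Say that the edges *collide* if two of the sets $\pi_{e_j}(\Lambda_{j,u_j})$ intersect.

Fix $j\ne j'$. Label each $u$ by a random member of $\Lambda_{j,u}$. Label each $v$ by drawing an edge $(u',v)$ and projecting a random member of $\Lambda_{j',u'}$. Use arbitrary labels for empty lists. The expected value of this labeling is at least $(\tau/C_1)^2$ times the probability that $j$ and $j'$ collide. Hence a collision has probability at most $D^2(C_1/\tau)^2\gamma$.

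Now fix edges that do not collide. Let $f_j$ be the extension of $F_{j,u_j}$, with its variables renamed by $\hat\pi_{e_j}$. The inner expectations in (2) are expectations of $\prod_jf_j(\theta)$. Change the laws of the $\theta_c$ from $\Theta_0$ to $\Theta_1$ one at a time. At step $c$, expand

$$\prod_jf_j=\prod_j\big(f_j|_{\theta_c=0}+\theta_c\,\partial_cf_j\big).$$

Terms of degree at most two in $\theta_c$ keep their expectations. Each of the other terms, of which there are at most $2^D$, changes by at most $\mathbb E|\partial_cf_j\,\partial_cf_{j'}\,\partial_cf_{j''}|$. Here $j,j',j''$ are its first three differentiated factors.

Let $J,J',J''$ be the corresponding quantities in (3). Since there is no collision, at least one is below $\tau$. Hölder's inequality and (3) bound the change by

$$C_2(JJ'J'')^{(1+\kappa)/3}\le C_2\tau^{\kappa/3}(J+J'+J'')/3 .$$

Summing over $c$, the left side of (2) is at most

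$$2^DC_1C_2\tau^{\kappa/3}+D^2(C_1/\tau)^2\gamma .$$

Choose $\tau$ small, and then $\gamma$. ■

### C. Stacking Levels

A check that reads two of the vertices $u_j$ can identify $v$ and defeat one level. We therefore encode each table entry again. A check that spends its width on two vertices then has too little left to read an entry.

*Lemma 2:* If a $(t,w,\alpha')$-scheme exists, then so does a $(Dt,w+1,\alpha+D\alpha')$-scheme, where $D=D(\alpha)$. In particular, a $(D(\alpha),1,\alpha)$-scheme exists, and for every $w$ and $\alpha>0$ some $(t,w,\alpha)$-scheme exists.

*Proof:* Given $\delta$, take $\gamma$ from Lemma 1 with tolerance $\delta/2$. Convert the formula into a game by Lemma 4, which fixes the constant $R$. Take $\delta'$ from Lemma 6 with tolerance $\delta/(4D)$. Apply the given scheme to the same formula with tolerance $\delta'/(2R)$, obtaining $\nu_0,\nu_1$.

To encode $y$, run the experiment of Section IV-B. For every $j$ and $a$, independently draw $x^{j,a}\sim\nu_{Z_j(a)}$. The new coordinate $(j,i)\in[D]\times[t]$ is

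$$\big(u_j,\ (x^{j,a}_i)_{a\in[2R]}\big).$$

Since $D$, $t$, and $R$ are constants, the two distributions can be tabulated in polynomial time.

If the formula is satisfiable, let coordinate $(j,i)$ fire when $x_i^{j,A(u_j)}\in S_i$. Lemma 1(a) and a union bound give error at most $\alpha+D\alpha'$.

Suppose that it is unsatisfiable, and write $x^j=(x^{j,a})_a$. Call the coordinates with first index $j$ the $j$th block. A test of width $w+1$ factors as

$$G(u_1,\dots,u_D,x^1,\dots,x^D)\prod_jF_{j,u_j}(x^j).$$

Here $F_{j,u_j}$ collects the factors confined to block $j$. Each factor of $G$ meets at least two blocks, so it reads at most $w$ coordinates of any block.

Regard $x^j$ as having the $t$ coordinates $(x_i^{j,a})_a$, and let $\mathcal T$ be the tests of width $w$ on them. For any table $Z$, replacing one factor at a time shows that members of $\mathcal T$ distinguish $\bigotimes_a\nu_{Z(a)}$ from $\nu:=\nu_0^{\otimes2R}$ by at most $\delta'$. Lemma 6 therefore gives a $[0,1]$-valued function $\tilde F_{j,u,Z}$ that simulates $F_{j,u}$ under $\nu$ against all of $\mathcal T$. It depends only on $j$, $u$, and $Z$.

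Fix the edges and tables, and make this replacement in one block at a time. With the other blocks fixed, the product of the remaining factors belongs to $\mathcal T$. Up to an error $\delta/4$, the conditional expectation of the test is thus

$$\mathbb E_{x^1,\dots,x^D\sim\nu}\Big[G\prod_j\tilde F_{j,u_j,Z_j}(x^j)\Big].$$

The $x^j$ are now independent of the edges and tables. For fixed $x^1,\dots,x^D$, the factor $G\in[0,1]$ depends only on the edges. Apply (2) to the functions $Z\mapsto\tilde F_{j,u,Z}(x^j)$. The total difference between $y=0$ and $y=1$ is at most $\delta/2+2\cdot\delta/4=\delta$.

The last assertions follow by induction from the $(1,0,0)$-scheme. ■

## V. Lower Bounds on the Number of Stages

### A. Features for Which Stages Are Boxes

Identify strings of $L$ bits with the integers $0,\dots,2^L-1$. A *box* is a set of $r$-tuples of such strings obtained by fixing a prefix, possibly empty, of each string. Put $W_0=0$ and $W_i=2^LW_{i-1}+4r+1$, and define

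$$\Phi(t_1,\dots,t_r)=\big(2^{W_it_i},\,2^{-W_it_i}\big)_{i=1}^r\in\mathbb R^{2r}.$$

For fixed $r$, these coordinates have bit length polynomial in $2^L$.

*Lemma 3:* Under $\Phi$, every box is the rejection set of one stage. Conversely, the rejection set of any stage is a union of at most $C_rL^r$ boxes, where $C_r$ depends only on $r$.

*Proof:* A product of integer intervals $\prod_i[l_i,h_i]$ is exactly the solution set of

$$\sum_i\big(2^{W_i(t_i-h_i)}+2^{W_i(l_i-t_i)}\big)\le2r .$$

This proves the first claim.

An interval is a union of at most $2L$ prefix classes. It therefore suffices to write each rejection set as a union of $O_r(1)$ products of intervals. We use induction on the number of variables that have not been fixed. The case of no variables is trivial.

A stage is a sum of at most $2r+1$ nonzero terms: a constant, and multiples of $2^{\pm W_it_i}$. Take two of them, and let $i$ be the largest variable index involved. For fixed $t_i$, the base-two logarithm of their absolute ratio lies in an interval of length at most $2^LW_{i-1}$. Each unit increase in $t_i$ shifts this interval by at least $W_i$, always in the same direction. So at most one of these intervals meets $[-2r,2r]$.

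Consequently, the pair has a *critical value* of $t_i$. Below it, one fixed term exceeds the other in absolute value by a factor greater than $2^{2r}$. Above it, the roles are reversed.

Split each axis into its critical values and the intervals between them. This gives $O_r(1)$ product cells. In a cell that avoids all critical values, one fixed term outweighs all the others together, so the stage has constant sign. In every other cell, some variable is fixed. Absorb its terms into the constant, apply the induction hypothesis, and intersect the result with the cell. ■

### B. Four Features

*Theorem 3:* For every $\varepsilon\in(0,1/2)$ there is $\eta=\Omega(\varepsilon/\log(1/\varepsilon))$ with the following property. For every $\delta>0$, given a data set in $\mathbb R^4$ and an integer $k\ge\sqrt n$, it is NP-hard to distinguish between these cases:

1) some cascade of at most $k$ stages has $\mathrm{FP}\le\varepsilon$ and $\mathrm{FN}\le\varepsilon$;
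2) every cascade of at most $k^{1+\eta}$ stages has $|\mathrm{TP}-\mathrm{FP}|\le\delta$.

*Proof:* We may assume that $\varepsilon$ is rational. Take the $(D,1,\varepsilon)$-scheme of Lemma 2 with tolerance $\delta/4$, and set $\eta=1/(2D+3)$.

*Splitting a coordinate.* Identify $X$ with a subset of $\mathbb F_p$. Here $p$ is a prime of polynomial size, larger than a constant chosen below. For $a=(a',a'')$ and $b=(b',b'')$ in $\mathbb F_p^2$, let

$$\psi(a,b)=a''+b''+a'b'.$$

Let $U_z$ be uniform on $\{\psi=z\}$, and let $U$ be uniform on all pairs. For $[0,1]$-valued $f$ and $g$,

$$|\mathbb E_{U_z}f(a)g(b)-\mathbb E_Uf(a)g(b)|\le p^{-1/2}.\tag{4}$$

Indeed, the density of $U_z$ with respect to $U$ is $\sum_{\lambda\in\mathbb F_p}\omega^{\lambda(\psi-z)}$, where $\omega=e^{2\pi i/p}$. Put $f_\lambda(a')=\mathbb E_{a''}f(a)\omega^{\lambda a''}$, and define $g_\lambda$ likewise. For $\lambda\ne0$, the matrix $p^{-1/2}(\omega^{\lambda a'b'})$ is unitary. The term indexed by $\lambda$ is therefore at most $p^{-1/2}\|f_\lambda\|_2\|g_\lambda\|_2$ in absolute value, with norms taken under the uniform distribution. Cauchy–Schwarz and Parseval's identity give (4).

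*The data.* Let $m$ be a multiple of 4 that is at least $4\log_2(Dp^{4D})$, larger than a suitable constant, and $O(\log p)$. A *pad* is an independent uniform string of $m$ bits.

Draw $z\sim\nu_0$ for a positive example and $z\sim\nu_1$ for a negative one. Independently draw $(a_j,b_j)\sim U_{z_j}$ for each $j$. Using fixed-length binary codes and $2D$ pads, form the strings

$$
\begin{aligned}
t_1&=(\text{pad},a_1,\text{pad},a_2,\dots,\text{pad},a_D),\\
t_2&=(\text{pad},b_D,\text{pad},b_{D-1},\dots,\text{pad},b_1).
\end{aligned}
$$

Their length is $L\le2Dm$, and the example is $\Phi(t_1,t_2)$. Set $k=2^{m(D+5/4)}$. The construction takes polynomial time, and $n\le2\cdot2^{2mD}p^{4D}\le k^2$.

*Satisfiable formulas.* For each $j$, take every box that fixes $t_1$ through $a_j$ and $t_2$ through $b_j$, with $\psi(a_j,b_j)\in S_j$. Each fixes $D+1$ pads, so there are at most $Dp^{4D}2^{m(D+1)}\le k$ of them. By Lemma 3, they form a cascade that rejects exactly when $z$ fires.

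*Unsatisfiable formulas.* Take a cascade of at most $k^{1+\eta}\le2^{m(D+7/4)}$ stages, and decompose it into boxes by Lemma 3. Discard the boxes that fix at least $D+2$ whole pads. Under either label, their total probability is $O(m^22^{-m/4})\le\delta/4$.

A remaining box fixes $i$ whole pads of $t_1$ and $i'$ of $t_2$, with $i+i'\le D+1$. Apart from pads, it depends only on $a_{\le j}$ and $b_{\ge j}$, where $j=\max(i,1)$. Once all pads are fixed, the acceptance indicator therefore has the form

$$\prod_{j=1}^DF_j(a_{\le j},b_{\ge j}).$$

Apply Lemma 6 with tolerance $\delta/(8D)$ to $U_z$, $U$, and the family of products $f(a)g(b)$. By (4), this is possible when $p$ is large enough. Do so separately for each $j$, each value of $z_j$, and each $(a_{<j},b_{>j})$, regarding $F_j$ as a function of $(a_j,b_j)$. This gives $[0,1]$-valued functions $\tilde F_{j,z_j}(a_{\le j},b_{\ge j})$.

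Fix $z$. For one $j$ at a time, replace $F_j$ by $\tilde F_{j,z_j}$ and $U_{z_j}$ by $U$. Factors of smaller index do not involve $a_j$, and factors of larger index do not involve $b_j$. Given the other pairs, their product thus has the form $f(a_j)g(b_j)$. So the acceptance probability given $z$ is within $\delta/8$ of

$$\mathbb E_{(a_j,b_j)_j\sim U^{\otimes D}}\prod_j\tilde F_{j,z_j}(a_{\le j},b_{\ge j}).$$

As a function of $z$, this is an average of tests of width one. Its means under $\nu_0$ and $\nu_1$ differ by at most $\delta/4$. Averaging over the pads and restoring the discarded boxes gives

$$|\mathrm{TP}-\mathrm{FP}|\le\delta/4+2\cdot\delta/8+2\cdot\delta/4=\delta.\qquad■$$

The gap in the number of stages is at least $n^{\eta/2}$. Theorem 1 shows that some limit on the number of stages is essential in the second case when $\varepsilon$ is small.

### C. The Exponent Grows With the Dimension

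*Theorem 4:* For every integer $C\ge1$ and every $\zeta>0$ there is a constant $A$ with the following property. Fix $\varepsilon\in(0,1/2)$ and $d\ge A\ln(1/\varepsilon)$. Given a data set in $\mathbb R^d$ and an integer $k$, it is NP-hard to distinguish between these cases:

1) some cascade of at most $k$ stages has $\mathrm{FP}\le\varepsilon$ and $\mathrm{FN}\le\varepsilon$;
2) every cascade of at most $k^C$ stages has $\mathrm{FN}\ge\varepsilon^\zeta(1-\mathrm{FP}-\varepsilon)$.

*Proof:* Let $h$ be the binary entropy. Choose $w\ge6C$ so large that $\lambda=3C/w$ satisfies $2^{14(h(\lambda)+\lambda)}\le e^\zeta$. By Lemma 2, there is a $(t,w,1/20)$-scheme, with $t$ depending only on $C$ and $\zeta$. Put

$$A=28t,\qquad \ell=\lceil12.5\ln(1/\varepsilon)\rceil\le14\ln(1/\varepsilon),\qquad r=t\ell .$$

Use the scheme with tolerance $\delta=\varepsilon/(2^{\ell+1}\ell)$. On $\ell$ blocks of $t$ coordinates, define

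$$\nu_-=\nu_1^{\otimes\ell},\qquad \nu_+=\big(\tfrac12\nu_0+\tfrac12\nu_1\big)^{\otimes\ell}.$$

Write each of the $r$ coordinates as a string consisting of an $m$-bit pad followed by an $m$-bit code of its value. Here $m$ is at least $r$ and $\log_2|X|$, is larger than a suitable constant, and is logarithmic in the input size. Apply $\Phi$, and append zero features to reach dimension $d\ge2r$. Set $k=2^{3m\ell}$.

*Satisfiable formulas.* Reject when at least $3\ell/4$ blocks fire. A block fires with probability at least $0.95$ for negatives and at most $0.525$ for positives. By Hoeffding's inequality, both errors are at most $e^{-0.08\ell}\le\varepsilon$. The rejection set is a union of boxes that each fix at most $\ell$ whole strings, one per firing block. At most $2^r2^{2m\ell}\le k$ boxes are needed.

*Unsatisfiable formulas.* Decompose a cascade of at most $k^C$ stages by Lemma 3. Discard the boxes that fix more than $3C\ell$ whole pads. Their total probability is $O(m^r2^{-m})\le\varepsilon/2$, and discarding them cannot increase FN. For fixed pads, the remaining acceptance indicator $T$ is a test of width $3C\ell$.

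For each factor of $T$, let $B$ be the set of blocks in which it reads more than $w$ coordinates. Then $|B|\le\lambda\ell$. Grouping factors by this set gives $T=\prod_BT_B$, with at most $2^{h(\lambda)\ell}$ groups.

In each block outside $B$, the test $T_B$ has width $w$. Changing the law of that block from $\nu_1$ to $(\nu_0+\nu_1)/2$ changes the expectation by at most $\delta$. In each block of $B$, use the pointwise inequality $\nu_1\le2\cdot(\nu_0+\nu_1)/2$. Together these give

$$\mathbb E_{\nu_-}(1-T_B)\le2^{\lambda\ell}\,\mathbb E_{\nu_+}(1-T_B)+\ell\delta .$$

Since $1-T_B\le1-T\le\sum_{B'}(1-T_{B'})$, summing over $B$ yields

$$\mathbb E_{\nu_-}(1-T)\le2^{(h(\lambda)+\lambda)\ell}\,\mathbb E_{\nu_+}(1-T)+\varepsilon/2 .$$

The coefficient on the right is at most $\varepsilon^{-\zeta}$. Average over the pads and restore the discarded boxes to obtain $1-\mathrm{FP}\le\varepsilon^{-\zeta}\mathrm{FN}+\varepsilon$. ■

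Take $\zeta=1/2$ and $\varepsilon=e^{-d/A}$. For large $d$, a cascade whose two error rates are at most $2^{o(d)}\varepsilon$ violates the second case. Hence, unless P = NP, polynomial-time algorithms cannot guarantee these rates in every fixed dimension with $k^C$ stages for a single constant $C$. Factors polylogarithmic in $n$ do not help, because $n\le k^{O(1)}$ on these instances.

## VI. Conclusion

For fixed $d\ge4$ and a small constant noise rate, a polynomial increase in the number of stages is sufficient for efficient training and, unless P = NP, necessary. The exponent is finite in each dimension but is not bounded over all dimensions. Capacity bounds such as those of [1] may therefore have to be evaluated at a polynomially larger number of stages than the data require.

The optimal exponent remains undetermined. In particular, we do not know whether $\eta$ in Theorem 3 can be made independent of $\varepsilon$, or whether three features suffice. The lower bounds use exponentially large coordinates of polynomial bit length. They do not cover data with a large margin, or learners that output classifiers other than cascades.

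## Appendix

*Definition 3:* A *2-to-1 game* is a bipartite multigraph with a rational probability distribution on its edges. Each edge $e=(u,v)$ carries an exactly two-to-one map $\pi_e:[2R]\to[R]$. The value of a labeling $A$ is the probability that $\pi_e(A(u))=A(v)$. The value of the game is the maximum over labelings.

*Lemma 4:* [17], [18] For every $\gamma>0$ there are a constant $R$ and a polynomial-time reduction from 3-SAT to 2-to-1 games with this $R$. Satisfiable formulas give value at least $1-\gamma$, and unsatisfiable formulas give value at most $\gamma$.

*Lemma 5:* [23, Ch. 10] For all $\lambda>0$ and $\varrho\in(0,1)$ there is $\kappa\in(0,1/2]$ with the following property. Let the $\xi_a$ be independent two-valued variables of mean 0 and variance 1, whose values each have probability at least $\lambda$. Then, for all real coefficients $c_S$,

$$\Big\|\sum_S\varrho^{|S|}c_S\prod_{a\in S}\xi_a\Big\|_{2+2\kappa}^2\le\sum_Sc_S^2 .$$

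*Lemma 6:* [19], [20] For every $\delta>0$ there is $\delta'>0$ with the following property. Let $\mathcal T$ be a family of $[0,1]$-valued functions on a finite set that contains 1 and is closed under products. Let $\mu,\nu$ be distributions with $|\mathbb E_\mu T-\mathbb E_\nu T|\le\delta'$ for all $T\in\mathcal T$. Then for every $[0,1]$-valued $F$ there is a $[0,1]$-valued $\tilde F$ such that

$$|\mathbb E_\mu FT-\mathbb E_\nu\tilde FT|\le\delta\qquad\text{for all }T\in\mathcal T.$$

*Proof:* The closed convex hull $\mathcal K$ of $\pm\mathcal T$ is closed under products, and its members distinguish $\mu$ from $\nu$ by at most $\delta'$. If the conclusion fails, the minimax theorem gives $\varphi\in\mathcal K$ with $\mathbb E_\mu F\varphi-\mathbb E_\nu\tilde F\varphi>\delta$ for every $\tilde F$. Taking $\tilde F=\mathbf 1_{\{\varphi>0\}}$ gives

$$\mathbb E_\mu\max(\varphi,0)-\mathbb E_\nu\max(\varphi,0)>\delta .$$

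Approximate $\max(x,0)$ on $[-1,1]$ within $\delta/4$ by a polynomial. Let $M\ge1$ bound the sum of the absolute values of its coefficients. The left side is then at most $\delta/2+M\delta'$, which is a contradiction for $\delta'=\delta/(2M)$. ■
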